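# Degeneracy in Candecomp/Parafac for $p\times p\times 2$ Arrays of Rank Above $p$: A Short Proof and an Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real $p\times p\times2$ array with an invertible first slice have rank $p+1$ or higher. A theorem of Stegeman (2006) states that it has no best approximation among the rank-$p$ arrays with an invertible first slice, and that minimizing sequences become degenerate. We give a short proof based on one algebraic identity. Nonexistence is proved for every such array. Degeneracy is proved for every such array under the convention of the original analysis, namely that the limit points also have an invertible first slice. We then remove this convention for all arrays that cannot be made block diagonal by orthogonal transformations, and hence for almost all arrays. A $3\times3\times2$ counterexample shows that it cannot be removed altogether.

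Key words: Candecomp, Parafac, tensor rank, degenerate solutions, diverging components.

## Introduction

The Candecomp/Parafac (CP) model of Carroll & Chang (1970) and Harshman (1970) approximates a three-way array $\underline{\mathbf X}$ by a sum of rank-1 arrays, in the Frobenius norm $\|\cdot\|$. In this paper all arrays are real and of order $p\times p\times2$, and there are $p$ components. A fitted array is written as

$$\underline{\mathbf Y}=\sum_{r=1}^p w_r\,\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r, \tag{1}$$

with weights $w_r\ge0$ and unit vectors $\mathbf a_r,\mathbf b_r,\mathbf c_r$, which form the columns of $\mathbf A,\mathbf B,\mathbf C$. Its slices are

$$\mathbf Y_k=\mathbf A\mathbf C_k\mathbf B^T,\qquad \mathbf C_k=\operatorname{diag}(w_1c_{k1},\dots,w_pc_{kp}),\qquad k=1,2. \tag{2}$$

When the model is fitted, some components may grow without bound while nearly cancelling each other (Harshman & Lundy, 1984). Kruskal, Harshman, & Lundy (1989) attributed this *degeneracy* to the absence of a best approximation. Ten Berge, Kiers, & De Leeuw (1988) established that absence for one $2\times2\times2$ array, and Stegeman (2006) stated a theorem for all $p$.

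To formulate it, let $R_p$ be the set of arrays with an invertible first slice, and let $D_p$ be the set of rank-$p$ arrays in $R_p$. An invertible slice forces the rank to be at least $p$, so $D_p$ consists of the arrays (2) with $\mathbf A$, $\mathbf B$ and $\mathbf C_1$ invertible. Put

$$\delta=\inf\{\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2:\ \underline{\mathbf Y}\in D_p\}.$$

A *minimizing sequence* is a sequence $\underline{\mathbf Y}^{(n)}\in D_p$, with any choice of decompositions (1), for which $\|\underline{\mathbf X}-\underline{\mathbf Y}^{(n)}\|^2\to\delta$.

Components can be relabelled at every step, so degeneracy is defined along subsequences. Call a subsequence *settled* if $\underline{\mathbf Y}^{(n)},\mathbf A^{(n)},\mathbf B^{(n)},\mathbf C^{(n)}$ converge and each weight has a limit in $[0,\infty]$. By compactness, every subsequence of a minimizing sequence contains a settled one. The sequence *becomes degenerate* if each settled subsequence has a nonempty set $J$ of components such that

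$$w_r^{(n)}\to\infty\ \text{ for all } r\in J,\qquad\text{while}\quad \sum_{r\in J}w_r^{(n)}\,\mathbf a_r^{(n)}\circ\mathbf b_r^{(n)}\circ\mathbf c_r^{(n)}\ \text{ stays bounded}. \tag{3}$$

Condition (3) is the definition used by Stegeman & De Lathauwer (2011). As we recall below, it forces the components in $J$ to become linearly dependent in all three modes. Stegeman's theorem is the following.

**Theorem 1.** *Let $\underline{\mathbf X}\in R_p$ have rank $p+1$ or higher. Then:*

*(i) the infimum $\delta$ is not attained on $D_p$;*

*(ii) every minimizing sequence whose limit points lie in $R_p$ becomes degenerate, and $J$ can be chosen such that the vectors $\mathbf c_r^{(n)}$, $r\in J$, have the same limit up to sign.*

The condition on limit points is not written in the original statement. It is a standing convention of that paper, which considers only arrays and boundary points in $R_p$. Without the convention, statement (ii) is false. Our second theorem shows this, and also shows that the failure is rare. We say that $\underline{\mathbf X}$ *splits* if, for some orthogonal $\mathbf U,\mathbf V$ and some $0<m<p$, both matrices $\mathbf U^T\mathbf X_k\mathbf V$ are block diagonal with square blocks of orders $m$ and $p-m$.

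**Theorem 2.** *Let $\underline{\mathbf X}\in R_p$ have rank $p+1$ or higher, and impose no condition on limit points.*

*(i) Along every minimizing sequence, $\det\mathbf A^{(n)}\to0$ and $\det\mathbf B^{(n)}\to0$.*

*(ii) If $\underline{\mathbf X}$ does not split, then it has no best approximation of rank at most $p$, and every minimizing sequence becomes degenerate. The arrays that split form a set of zero volume.*

*(iii) For $p=3$ there is such an $\underline{\mathbf X}$ that splits and has a minimizing sequence with bounded weights, in which no two components become proportional in any mode.*

Stegeman (2006) argues by describing the boundary of $D_p$. He sets aside the boundary points of rank $p$ because they form a set of lower dimension, which does not exclude that one of them is nearest to $\underline{\mathbf X}$. Stegeman (2013) accordingly treats nonexistence for generic arrays as a conjecture. He derives it from optimality conditions for the generalized Schur decomposition, assuming that certain second-order conditions are strict (Conjecture 3.2 and Theorem 3.3 in the arXiv version). Theorem 2(ii) gives that conclusion without the assumption.

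For $p=2$, nonexistence was proved by De Silva & Lim (2008, Theorem 8.1); see also Stegeman & Friedland (2016) and Katz (2022). The argument closest to ours is that of Brown, Kileel, & Kolda (2025), also for $p=2$. They check, by cases, that the tangent directions at an array of rank at most 2 leave no room for a nonzero residual. The compactness argument leading from nonexistence to diverging, dependent components is due to Krijnen, Dijkstra, & Stegeman (2008); see also De Silva & Lim (2008).

Our proof also rests on first-order optimality, but a single identity covers all cases and all $p$. It shows that an extra component sharing a vector $\mathbf b_j$ with (1) can be absorbed by the existing components, up to an arbitrarily small error. The residual slices of an optimal solution must therefore annihilate $\mathbf B$. On $D_p$ the matrix $\mathbf B$ is invertible, so the residual is zero. The next two sections contain the whole proof of Theorem 1, and the two after them prove Theorem 2. No cited result is needed in the proofs.

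## Absorbing an Extra Component

A small perturbation makes $\mathbf A$, $\mathbf B$ and $\mathbf C_1$ in (2) invertible. Hence the closure $\overline{D}_p$, taken in the space of all $p\times p\times 2$ arrays, contains every array of rank at most $p$. By continuity, $\|\underline{\mathbf X}-\underline{\mathbf Z}\|^2\ge\delta$ for all $\underline{\mathbf Z}\in\overline{D}_p$.

**Lemma 1.** *Let $\underline{\mathbf Y}=\sum_{r=1}^p\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$, with vectors of any length. Then $\underline{\mathbf Y}+\mathbf u\circ\mathbf b_j\circ\mathbf z\in\overline{D}_p$ for all $j$, all $\mathbf u\in\mathbb R^p$ and all $\mathbf z\in\mathbb R^2$.*

*Proof.* As $\overline D_p$ is closed, it suffices to treat a dense set of pairs $(\mathbf A,\mathbf C)$. So let $\mathbf A$ be invertible, write $\mathbf u=\sum_r\alpha_r\mathbf a_r$, and put $\mathbf d=\mathbf c_j+\alpha_j\mathbf z$. After an arbitrarily small change of $\mathbf C$, the pair $\mathbf c_r,\mathbf d$ is a basis of $\mathbb R^2$ for each $r\ne j$. Write $\alpha_r\mathbf z=\beta_r\mathbf c_r+\gamma_r\mathbf d$ for these $r$. Then

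$$\underline{\mathbf Y}+\mathbf u\circ\mathbf b_j\circ\mathbf z=\sum_{r\ne j}\mathbf a_r\circ(\mathbf b_r+\beta_r\mathbf b_j)\circ\mathbf c_r+\Big(\mathbf a_j+\sum_{r\ne j}\gamma_r\mathbf a_r\Big)\circ\mathbf b_j\circ\mathbf d, \tag{4}$$

and the right-hand side has rank at most $p$. □

**Corollary 1.** *Let $\underline{\mathbf Y}$ be of the form (1), and let $\underline{\mathbf E}=\underline{\mathbf X}-\underline{\mathbf Y}$ satisfy $\|\underline{\mathbf E}\|^2=\delta$. Then $\mathbf E_k\mathbf B=\mathbf O$ and $\mathbf A^T\mathbf E_k=\mathbf O$ for $k=1,2$.*

*Proof.* Absorb the weights into the $\mathbf c_r$. Apply Lemma 1 with $\mathbf u=\mathbf E_k\mathbf b_j$ and with $\mathbf z$ the $k$th standard basis vector. This gives

$$\delta\le\|\underline{\mathbf E}-\mathbf u\circ\mathbf b_j\circ\mathbf z\|^2=\delta-\|\mathbf E_k\mathbf b_j\|^2.$$

Thus $\mathbf E_k\mathbf b_j=\mathbf 0$ for all $j$ and $k$. Transposing all slices gives the second equation. □

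## Nonexistence and Degeneracy Within $R_p$

### *Proof of Theorem 1(i)*

If $\underline{\mathbf Y}\in D_p$ attains $\delta$, then $\mathbf B$ is invertible and Corollary 1 gives $\underline{\mathbf X}=\underline{\mathbf Y}$. This is impossible, because $\underline{\mathbf X}$ has rank larger than $p$. □

### *Proof of Theorem 1(ii)*

Take a settled subsequence, with limit $\underline{\mathbf Y}\in R_p$. If all weights had finite limits, then $\underline{\mathbf Y}$ would lie in $D_p$ and attain $\delta$, contrary to (i). So $w_s^{(n)}\to\infty$ for some $s$. It remains to find the group to which component $s$ belongs.

By (2),

$$\mathbf M_n:=\mathbf Y_2^{(n)}\big(\mathbf Y_1^{(n)}\big)^{-1}=\mathbf A^{(n)}\operatorname{diag}\big(\lambda_1^{(n)},\dots,\lambda_p^{(n)}\big)\big(\mathbf A^{(n)}\big)^{-1},\qquad\lambda_r^{(n)}=c_{2r}^{(n)}/c_{1r}^{(n)}. \tag{5}$$

Since $\mathbf M_n\to\mathbf M=\mathbf Y_2\mathbf Y_1^{-1}$, the $\lambda_r^{(n)}$ are bounded. The unit vectors $\mathbf c_r^{(n)}$ converge, so each $\lambda_r^{(n)}$ has a finite limit $\lambda_r$. These limits are the eigenvalues of $\mathbf M$.

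Let $G=\{r:\lambda_r=\lambda_s\}$. We isolate these components with the usual spectral projector, which can be written as

$$\mathbf P_n=f_n(\mathbf M_n)\big[f_n(\mathbf M_n)+g_n(\mathbf M_n)\big]^{-1},\qquad f_n(t)=\prod_{r\notin G}\big(t-\lambda_r^{(n)}\big),\quad g_n(t)=\prod_{r\in G}\big(t-\lambda_r^{(n)}\big).$$

At each eigenvalue of $\mathbf M$, exactly one of the limit polynomials $f,g$ vanishes. Hence $f(\mathbf M)+g(\mathbf M)$ is invertible, so $\mathbf P_n$ is defined for large $n$ and converges. By (5), $\mathbf P_n$ fixes $\mathbf a_r^{(n)}$ for $r\in G$ and annihilates it for $r\notin G$. The sum of the components in $G$ therefore has the convergent slices $\mathbf P_n\mathbf Y_k^{(n)}$.

Remove from $G$ the components whose weights have finite limits. The remaining set $J$ contains $s$ and satisfies (3). For each $r\in J$, the limit of $\mathbf c_r^{(n)}$ is a unit vector proportional to $(1,\lambda_s)^T$. □

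### *Remark on the Pattern of the Diverging Components*

The familiar pattern follows from (3) by the argument of Krijnen et al. (2008). Divide the sum in (3) by its largest weight, and take the limit along a further subsequence. The limiting unit vectors satisfy

$$\sum_{r\in J}\omega_r\,\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r=\underline{\mathbf O},\qquad\omega_r\ge0,\quad\max_{r\in J}\omega_r=1.$$

If the $\mathbf a_r$, $r\in J$, were linearly independent, then every $\omega_r\mathbf b_r\mathbf c_r^T$ would vanish. So they are dependent, and likewise in the other two modes. In particular, $|J|\ge2$.

If $|J|=2$, the two limiting components agree up to sign in each mode, and the three signs have product $-1$. This is a two-factor degeneracy. In larger groups, the dependent columns need not be proportional in every mode (Stegeman, 2006; Stegeman & De Lathauwer, 2011).

## Limit Points Outside $R_p$

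### *Proof of Theorem 2(i)*

Suppose that $\det\mathbf B^{(n)}\not\to0$. Then $\mathbf B^{(n)}$ has an invertible limit $\mathbf B$ along some settled subsequence. The matrices $\mathbf Y_k^{(n)}(\mathbf B^{(n)})^{-T}$ converge, and their $r$th columns have lengths $w_r^{(n)}|c_{kr}^{(n)}|$, $k=1,2$. So all weights are bounded.

The limit $\underline{\mathbf Y}$ thus has the form (1) with $\mathbf B$ invertible, and it attains $\delta$. Corollary 1 gives the contradiction $\underline{\mathbf X}=\underline{\mathbf Y}$. The argument for $\mathbf A^{(n)}$ is symmetric. □

### *Proof of Theorem 2(ii)*

Suppose that an array $\underline{\mathbf Y}$ of the form (1) attains $\delta$. Let $\mathcal A$ and $\mathcal B$ be the column spaces of $\mathbf A$ and $\mathbf B$. By Corollary 1,

$$\mathbf X_k\mathbf v=\mathbf Y_k\mathbf v\in\mathcal A\quad(\mathbf v\in\mathcal B),\qquad\mathbf X_k\mathbf v=\mathbf E_k\mathbf v\in\mathcal A^\perp\quad(\mathbf v\in\mathcal B^\perp).$$

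Since $\mathbf X_1$ is invertible, $\mathcal A$ and $\mathcal B$ have the same dimension $m\ge1$. Also $m<p$, as otherwise $\underline{\mathbf X}=\underline{\mathbf Y}$. Orthonormal bases of these four subspaces show that $\underline{\mathbf X}$ splits.

Hence, if $\underline{\mathbf X}$ does not split, no array of rank at most $p$ attains $\delta$. In any settled subsequence, the set $J$ of all components with diverging weights is then nonempty. It satisfies (3), because $\underline{\mathbf Y}^{(n)}$ and the other components are bounded.

Finally, a split array is specified by two $m$-dimensional subspaces of $\mathbb R^p$ and by its diagonal blocks. For each $m$, these arrays form a smooth image of a manifold of dimension

$$2m(p-m)+2m^2+2(p-m)^2=2p^2-2m(p-m)<2p^2.$$

They therefore have zero volume. □

For $p=2$, a split array has rank at most 2. So no exception occurs, and the theorem of De Silva & Lim (2008) is recovered.

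## A Counterexample for $p=3$

We now prove Theorem 2(iii), by bordering the array of Ten Berge et al. (1988) with one small entry. Let $\varepsilon=1/7$ and

$$\mathbf X_1=\begin{bmatrix}1&0&0\\0&-1&0\\0&0&\varepsilon\end{bmatrix},\qquad\mathbf X_2=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix}.$$

The matrix $\mathbf X_2\mathbf X_1^{-1}$ has eigenvalues $0$ and $\pm i$. For arrays in $D_3$ these eigenvalues are real, as in (5), so $\underline{\mathbf X}$ has rank at least 4.

Consider the following component matrices, with the weights absorbed into the columns:

$$\mathbf A^{(n)}=\mathbf B^{(n)}=\begin{bmatrix}1&0&1\\0&1&1\\0&0&1/n\end{bmatrix},\qquad\mathbf C^{(n)}=\begin{bmatrix}1&-1&1/n\\-1&-1&1\end{bmatrix}. \tag{6}$$

They define arrays in $D_3$ whose slices tend to $\operatorname{diag}(1,-1,0)$ and $\mathbf X_2$, so the objective value tends to $\varepsilon^2$. The components are bounded, and none of the three limit matrices has two proportional columns. It remains to show that (6) is a minimizing sequence, that is, $\delta\ge\varepsilon^2$.

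Let $\underline{\mathbf Y}\in D_3$ be written as in (1). Choose unit vectors

$$\mathbf u\perp\mathbf a_1,\mathbf a_2,\qquad\mathbf u'\perp\mathbf a_1,\mathbf u,\qquad\mathbf v\perp\mathbf b_2,\mathbf b_3,\qquad\mathbf v'\perp\mathbf b_3,\mathbf v.$$

The matrices $\mathbf u\mathbf v^T$, $\mathbf u'\mathbf v^T$ and $\mathbf u\mathbf v'^T$ are orthonormal, and they are orthogonal to both slices of $\underline{\mathbf Y}$. Put $F(\mathbf x,\mathbf y)=\sum_k(\mathbf x^T\mathbf X_k\mathbf y)^2$. Bessel's inequality gives

$$\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\ge F(\mathbf u,\mathbf v)+F(\mathbf u',\mathbf v)+F(\mathbf u,\mathbf v'). \tag{7}$$

With $\rho(\mathbf x)=(x_1^2+x_2^2)^{1/2}$, we have

$$F(\mathbf x,\mathbf y)=\big|(x_1+ix_2)(y_1+iy_2)+\varepsilon x_3y_3\big|^2\ge\big(\rho(\mathbf x)\rho(\mathbf y)-\varepsilon|x_3y_3|\big)^2. \tag{8}$$

Let $\xi=\rho(\mathbf u)$ and $\eta=\rho(\mathbf v)$. Orthonormality gives $u_3^2+u_3'^2\le1$, so $|u_3'|\le\xi$ and $\rho(\mathbf u')^2\ge1-\xi^2$. In particular, $\rho(\mathbf x)|x_3|\le\xi$ for both $\mathbf x=\mathbf u$ and $\mathbf x=\mathbf u'$. The same bounds hold for $\mathbf v$ and $\mathbf v'$, with $\eta$ in place of $\xi$.

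Insert (8) into (7) and expand the squares. Each of the three cross terms is at least $-2\varepsilon\xi\eta$, so

$$\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\ge\xi^2\eta^2+(1-\xi^2)\eta^2+\xi^2(1-\eta^2)+\varepsilon^2(1-\xi^2)(1-\eta^2)-6\varepsilon\xi\eta.$$

The right-hand side equals $q+\varepsilon^2(1-q)-6\varepsilon\xi\eta$, where $q=\xi^2+\eta^2-\xi^2\eta^2$. Since $q\ge2\xi\eta-\xi^2\eta^2\ge\xi\eta$, we obtain

$$\|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\ge\varepsilon^2+(1-\varepsilon^2-6\varepsilon)\,q=\varepsilon^2+\tfrac{6}{49}\,q\ge\varepsilon^2.$$

This completes the proof of Theorem 2. □

## Discussion

The proof of Theorem 1 uses the identity (4), one least squares step and one spectral projector. It needs no description of the boundary of $D_p$, no uniqueness theorem, no Schur or Jordan form, and no genericity assumption. It also treats real and complex eigenvalues of $\mathbf X_2\mathbf X_1^{-1}$ together. The order $p\times p\times2$ enters (4) through two facts: $p$ generic vectors span $\mathbb R^p$, and two generic vectors span $\mathbb R^2$.

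The same argument gives two extensions.

- For $\underline{\mathbf X}$ as in Theorem 1, the objective function has no local minimum on $D_p$ either. By Lemma 1, the lines $\underline{\mathbf Y}+t\,\mathbf u\circ\mathbf b_j\circ\mathbf z$ lie in $\overline D_p$, and for invertible $\mathbf B$ their directions span the whole space. At a local minimum the gradient would therefore vanish, giving $\underline{\mathbf Y}=\underline{\mathbf X}$.
- For the same reason, Theorem 1 holds for every norm that is differentiable away from zero, such as a least squares norm with positive weights. The gradient of such a norm never vanishes, and the proof of (ii) from (i) does not depend on the norm.

When a limit point lies outside $R_p$ and $\underline{\mathbf X}$ does not split, we have proved divergence, cancellation and linear dependence in all three modes. We do not claim that columns of $\mathbf C^{(n)}$ become proportional in that case. We also have not determined which split arrays have a best approximation of rank at most $p$.
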